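# Computing the Solution Path of the Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a smoothed polynomial-time algorithm for the solution path of the group lasso. In the worst case, the lasso homotopy has no efficient analogue: a single segment of the path can be exponentially long, and deciding whether it ends inside a given interval is NP-hard. We show that a small random change to the $m$ penalty weights removes this obstruction for every data matrix and every target. The path becomes unique and continuous, and it can be computed to uniform accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$, together with its exact sequence of active sets. For a fixed perturbation size and parameter range, the expected number of convex solves is nearly linear in $m$ and does not depend on the sample size or the group sizes. The method extends to two-layer ReLU networks. With slightly reweighted weight decay, the globally optimal network has a unique, continuous path that is computable in polynomial time for fixed input dimension.

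## 1. Introduction

The group lasso (Yuan and Lin, 2006) fits a linear model while penalizing the Euclidean norm of each of $m$ groups of coefficients. As the regularization parameter $\lambda$ varies, the solution traces a curve, and groups enter or leave the model at *breakpoints*. For the ordinary lasso this curve is piecewise linear and can be listed one piece at a time. For the group lasso the pieces are algebraic curves, and the usual practice is to solve the problem on a grid.

A grid gives much less than the path. It needs on the order of $\epsilon^{-1/2}$ solves to guarantee accuracy $\epsilon$ in the objective, and that guarantee does not say which models occur between grid points. The path shows every selected model and allows validation error to be minimized globally.

The same question arises for neural networks, since training a two-layer ReLU network with weight decay is a group lasso problem with cone constraints (Pilanci and Ergen, 2020). With this motivation, Mishkin and Pilanci (2022) show that the group lasso path is continuous when the solution is unique. They work with implicit functions because they regard the path itself as beyond algorithmic reach, and they leave the ReLU case open.

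This paper determines in what sense the path can be computed. We first prove that finding the next breakpoint is NP-hard (Theorem 1). Our main result is that the path becomes computable once the penalty weights are drawn at random, for example from $[1,1+\sigma]$ (Theorem 7). After normalizing the data, the path on $\lambda\ge 1/\kappa$ takes an expected

$$O\Big(\frac{m\kappa^2}{\sigma}\log\frac{m\kappa}{\sigma\epsilon\delta}\Big)$$

solves, where $\delta$ is the failure probability. The data are not perturbed and may be arbitrarily degenerate. This lets us apply the result to the highly structured designs that come from ReLU networks (Theorem 9).

### 1.1. Related Work

**The Lasso Path**: The homotopy method is due to Osborne et al. (2000) and Efron et al. (2004). Mairal and Yu (2012) show that it can take exponentially many steps, and Sharma (2026) shows that exact tuning on validation data is NP-complete. Each single step is nevertheless easy, in contrast to Theorem 1. The closest result to ours is by Li and Singer (2018), who bound the number of linear segments for Gaussian-perturbed designs with at least as many rows as columns. Like them, we compare the path with that of a problem with some variables deleted. For the group lasso, counting segments is not enough, and the main difficulty lies inside a segment.

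**Non-linear Paths**: Bach et al. (2004) follow the closely related multiple kernel learning path by predictor-corrector steps. Mohammad-Nezhad and Terlaky (2019) compute non-linearity intervals of parametric second-order cone programs. Neither work gives a polynomial bound. Grid methods have guarantees polynomial in $1/\epsilon$ (Giesen et al., 2012; Ndiaye et al., 2019). Dong et al. (2025) obtain polylogarithmic dependence on $1/\epsilon$ for smooth, strongly convex problems whose whole path is assumed analytic, which excludes breakpoints.

**Random Perturbations**: Our setting is smoothed analysis (Spielman and Teng, 2004) with bounded densities, as in Beier and Vöcking (2006). Penalty weights are the right-hand sides of the dual constraints. Perturbing right-hand sides gives generic non-degeneracy (Spingarn and Rockafellar, 1979) and is used for linear programming by Kelner and Spielman (2006). Choosing homotopy steps by a condition number goes back to Shub and Smale (1993).

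## 2. Notation

The data matrix $X\in\mathbb R^{n\times d}$ has column blocks $X_1,\dots,X_m$, and $w_i$ is the matching block of $w\in\mathbb R^d$. Norms are Euclidean for vectors and spectral for matrices unless marked. We set $K_i=X_iX_i^\top$ and $K(\alpha)=\sum_i\alpha_iK_i$. Transposes of complex vectors are not conjugated. Running times count bit operations, and real inputs are read to the precision needed.

## 3. The Weighted Group Lasso

Given targets $y\in\mathbb R^n$ and weights $\omega_i\ge1$, we study

$$\min_w\ f_\lambda(w):=\frac12\|Xw-y\|^2+\lambda\sum_{i=1}^m\omega_i\|w_i\|.\tag{1}$$

We scale the data so that $\|y\|\le1$ and $\|X_i\|\le1$. The solution is then zero for $\lambda\ge1$, and we compute it on $\Lambda=[1/\kappa,1]$ for an integer $\kappa\ge2$.

Put $\theta=(y-Xw)/\lambda$ and $\alpha_i=\|w_i\|/\omega_i$. The first-order conditions say that the solutions are exactly the vectors $w_i=\alpha_iX_i^\top\theta$ with

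$$(\lambda I+K(\alpha))\theta=y,\qquad \alpha_i\ge0,\qquad \theta^\top K_i\theta\le\omega_i^2,\qquad \alpha_i(\theta^\top K_i\theta-\omega_i^2)=0.\tag{2}$$

These conditions have two other standard readings. First, $\theta$ is the projection of $y/\lambda$ onto $\{\theta:\|X_i^\top\theta\|\le\omega_i\text{ for all }i\}$, so $\theta(\lambda)$ is unique. Second, $\alpha$ minimizes the convex multiple kernel learning objective (see Bach, 2008)

$$F(\alpha)=y^\top(\lambda I+K(\alpha))^{-1}y+\sum_i\omega_i^2\alpha_i,\qquad\alpha\ge0.\tag{3}$$

Projections are non-expansive, and Eq. (2) gives $\sum_i\omega_i^2\alpha_i=\theta^\top y-\lambda\|\theta\|^2$. Hence

$$\|\theta(\lambda)\|\le\frac1\lambda,\qquad\|\theta(\lambda)-\theta(\lambda')\|\le\Big|\frac1\lambda-\frac1{\lambda'}\Big|,\qquad\sum_i\alpha_i\le\frac1{4\lambda}.\tag{4}$$

When the solution is unique, we denote it by $w^*(\lambda)$ and its active set by $\mathcal A_\lambda=\{i:\alpha_i>0\}$. A breakpoint is a value of $\lambda$ at which $\mathcal A_\lambda$ is not locally constant. Uniqueness and continuity do not make the path tractable.

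**Theorem 1** *Consider rational instances with unit weights whose solution is unique for all $\lambda\in[1/16,1/8]$.*

*(a) For each $m\ge2$, there is such an instance with $m$ groups and size $\mathrm{poly}(m)$ whose path on this interval has a constant active set and length $\Omega(2^m/m)$.*

*(b) Deciding whether the active set changes on this interval is NP-hard.*

Unless P = NP, no algorithm can therefore list the breakpoints in a given interval in time polynomial in the input size and their number. See Appendix A for the proof.

## 4. The Randomly Weighted Solution

The hard instances depend on near-ties between groups. We now show that random weights break such ties quantitatively. Proofs for this section are in Appendix B.

**Assumption 2 (Random Weights)** *The data $X,y$ are arbitrary. The weights $\omega_i\in[1,\infty)$ are independent and have densities bounded by $\phi\ge1$.*

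Uniform weights on $[1,1+\sigma]$ have $\phi=1/\sigma$ and change the objective by a factor of at most $1+\sigma$.

Define the *margin* of group $i$ by

$$g_i(\lambda)=\alpha_i+\theta^\top K_i\theta-\omega_i^2.$$

It is positive when the group is active and negative when its dual constraint is slack. A *transition* is a pair $(\lambda,i)$ with $g_i(\lambda)=0$. On a continuous path, every breakpoint comes from a transition.

**Proposition 3** *Almost surely, the solution is unique and continuous for all $\lambda>0$. The expected number of transitions in $\Lambda$ is at most $m\phi\kappa$.*

By Theorem 1(a), we must also control the path between transitions. Let $M=\lambda I+K(\alpha)$, and let $G$ have columns $K_i\theta$ for $i\in\mathcal A_\lambda$. Set

$$s(\lambda)=\min\{1,\sigma_{\min}(M^{-1/2}G)\},\qquad\rho(\lambda)=\frac{s(\lambda)\lambda^{5/2}}{16\sqrt m},$$

with $s=1$ if no group is active.

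**Lemma 4** *For every $\lambda\in\Lambda$, we have $\mathbb E[s(\lambda)^{-2}]\le2m\phi/\lambda$.*

The proof avoids a union bound over active sets. When $s$ is small, some $\alpha_i$ falls very quickly as its own weight increases. Since $\alpha_i$ is bounded and monotone in that weight, this can happen only on a small set of weights.

Next we show that $s$ controls how far a segment extends into the complex plane.

**Lemma 5** *Almost surely, the following holds for every $\mu\in\Lambda$. The system*

$$(zI+K(\alpha))\theta=y,\qquad\theta^\top K_i\theta=\omega_i^2\ \ (i\in\mathcal A_\mu),\qquad\alpha_i=0\ \ (i\notin\mathcal A_\mu)\tag{5}$$

*has a holomorphic solution on $|z-\mu|<\rho(\mu)$ that passes through $(\theta(\mu),\alpha(\mu))$. Both components stay within $1/8$ of their values at $\mu$.*

*Call this solution the branch at $\mu$, and let $\mathcal I\subseteq\Lambda$ be an interval in the disc containing $\mu$. If either the margins of the branch or those of the path have no zero on $\mathcal I$, then the branch equals the path on $\mathcal I$.*

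It matters that the radius is linear in $s$. Lemma 4 then bounds the expectation of $\int_\Lambda d\lambda/\rho(\lambda)$, which governs the number of Taylor expansions needed.

To recover every active set, we also need transitions to be separated. We write $a\lesssim b$ if $a\le(2m\phi\kappa)^Cb$ for an absolute constant $C$.

**Lemma 6** *Divide $\Lambda$ into closed cells of equal length $\ell$. Outside an event of probability $\lesssim\ell^{1/4}$, every cell has the following properties. It contains at most one transition, the corresponding margin changes sign there, and $w^*$ varies by $\lesssim\ell^{1/4}$ on the cell.*

### 4.1. Computing the Solution Path

Fix a depth $J$ and put $\ell=2^{-J}|\Lambda|$. Starting from $\mathcal I=\Lambda$, the algorithm processes an interval $\mathcal I$ with midpoint $\mu$ as follows.

1. Solve Eq. (1) at $\mu$ to high precision. Obtain $\mathcal A_\mu$ and an estimate $\hat\rho\in[\rho(\mu)/2,\rho(\mu)]$.
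2. If $|\mathcal I|\le\hat\rho$, compute Taylor polynomials $\hat w$ and $\hat g_i$ that approximate the model and the margins of the branch to within $\ell$ on $\mathcal I$. If moreover $|\hat g_i|>\ell$ on $\mathcal I$ for every $i$, *accept* $\mathcal I$ and output $\hat w$ and $\mathcal A_\mu$.
3. Otherwise *reject* $\mathcal I$. If $|\mathcal I|>\ell$, process its two halves. If $|\mathcal I|=\ell$, output the solution at $\mu$ as a constant piece, along with the active sets at the two endpoints.

This yields our main result.

**Theorem 7** *Suppose Assumption 2 holds. Let $\epsilon,\delta\in(0,1/2)$ and $L=\log(m\phi\kappa/(\epsilon\delta))$. For a suitable $J=O(L)$, the algorithm returns a piecewise polynomial $\hat w$ of degree $O(L)$. It processes $O(m\phi\kappa^2L)$ intervals in expectation, each with at most three solves and $\mathrm{poly}(n,d,L)$ bit operations. With probability at least $1-\delta$:*

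*(a) $\|\hat w(\lambda)-w^*(\lambda)\|\le\epsilon$ for all $\lambda\in\Lambda$;*

*(b) the output gives the exact sequence of active sets on $\Lambda$ and locates every breakpoint to within $\epsilon$.*

Squared validation error is a univariate polynomial on each piece of $\hat w$, so it can be minimized globally to high accuracy. The theorem applies directly to the convex form of gated ReLU networks, which is an unconstrained group lasso (Mishkin et al., 2022). It also covers the unweighted problem in the usual smoothed model, because the random scale of a block acts as a weight.

**Corollary 8** *Let $X=\bar X+\sigma N$, where $\|\bar X_i\|_F\le1$, $\sigma\in(0,1]$, and $N$ has independent standard Gaussian entries. Let all weights equal one. With probability at least $1-\delta$, the path on $[1/\kappa,\infty)$ can be computed with guarantees (a) and (b) in time $\mathrm{poly}(n,d,\kappa,1/\sigma,1/\delta,\log(1/\epsilon))$.*

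### 4.2. The Solution Path of ReLU Networks

The regularization path of a ReLU network can be discontinuous (Mishkin and Pilanci, 2023), and cone constraints prevent a direct use of Theorem 7. We handle both problems by making each cone slightly more expensive than its boundary.

Let $Z\in\mathbb Q^{n\times r}$ have rank $r$ and $\|Z\|\le1$. A neuron $(u,a)$ with $u\ne0$ and $a\ne0$ has *type* $i=(\operatorname{sign}(Zu),\operatorname{sign}a)$, where signs lie in $\{-,0,+\}$. The closure of the set of $u$ occurring in type $i$ is a polyhedral cone $\mathcal K_i$ of dimension $k_i\in\{1,\dots,r\}$.

Given $\sigma\in(0,1]$, put $\gamma=\sigma/(2r)$ and draw independently

$$\omega_i\sim\mathrm{Uniform}\big[1+(2k_i-2)\gamma,\ 1+(2k_i-1)\gamma\big].$$

All weights lie in $[1,1+\sigma]$. Over networks of any width, we minimize

$$\frac12\Big\|\sum_ja_j(Zu_j)_+-y\Big\|^2+\frac\lambda2\sum_j\omega_{\mathrm{type}(j)}\big(\|u_j\|^2+a_j^2\big).\tag{6}$$

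We describe a network by its merged weights $w_i=\sum_{j:\,\mathrm{type}(j)=i}|a_j|u_j$.

**Theorem 9** *Almost surely, for every $\lambda>0$ the global minimizer of Eq. (6) is unique up to permuting and splitting neurons. Its merged weights are continuous and piecewise analytic in $\lambda$. For fixed $r$, their path on $\Lambda$ can be computed with guarantees (a) and (b) of Theorem 7, with probability at least $1-\delta$. The expected time is polynomial in the size of the data, $\kappa$, $1/\sigma$ and $\log(1/(\epsilon\delta))$.*

## 5. Conclusion

Following the group lasso path is NP-hard even across a single segment. With one small random perturbation per group, the path and all of its active sets can be computed in expected time polynomial in the number of digits requested. The same holds for globally optimal two-layer ReLU networks in fixed dimension.

The computed path is that of the perturbed problem, and Theorem 1 shows that this cannot be avoided for exact active sets unless NP has efficient randomized algorithms. We do not know the best dependence on $\kappa$ and $\phi$. Losses other than squared error also remain open.

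## Appendix A. Weighted Group Lasso: Proofs

We first show that group norms can evaluate a chain of convex quadratics.

**Lemma 10** *For $j=1,\dots,p$, let $Q_j(t)=c_j+\langle a_j,t\rangle+\|L_jt\|^2$ have rational $c_j,a_j,L_j$ and depend only on $t_0,\dots,t_{j-1}$. For $\lambda\in[1/4,1/2]$, put $\bar t_0=1-\lambda$ and $\bar t_j=\max\{0,Q_j(\bar t)\}$. Suppose that always $\sum_{j\ge1}\bar t_j\le1/4$.*

*Given a rational $\Delta>0$, one can construct in polynomial time a rational instance with groups $0,\dots,p$, unit weights and $\|X_j\|,\|y\|\le2$, with the following properties on $[1/4,1/2]$. The solution is unique and group $0$ is active. For $j\ge1$, we have $|\|w_j^*\|-\bar t_j|\le\Delta$, and $w_j^*=0$ whenever $Q_j(\bar t)<-\Delta$.*

**Proof** *Construction.* For a small rational $\nu>0$, let $e_j=\nu^2c_j$ and $\gamma_j=\nu^2/(2+e_j)$. Define

$$A_j(t)=\begin{pmatrix}I&\nu L_jt&0\\ \nu(L_jt)^\top&1+\gamma_jt_j-\nu^2\langle a_j,t\rangle&0\\0&0&1-\gamma_jt_j\end{pmatrix},\qquad y_j=\begin{pmatrix}0\\1+e_j\\1\end{pmatrix}.$$

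Write $A(t)=\operatorname{diag}(1,A_1,\dots,A_p)=I+\sum_{j=0}^pt_jB_j$. Choose $\nu$ so that $|e_j|\le1/2$ and $\sum_j\|B_j\|\le1/2$. For a rational $\eta\in(0,1/2]$ to be fixed below, set

$$y=(1,\eta y_1,\dots,\eta^py_p),\qquad K_0=I+B_0,\qquad K_j=I+B_0+B_j\quad(j\ge1).$$

Then $\|y\|\le2$, and each $K_j$ is rational with eigenvalues in $[1/2,3/2]$. To factor it as $X_jX_j^\top$ with $X_j$ rational, take an $LDL^\top$ decomposition. Each pivot $a/b=ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$.

Use the coordinates $u=\lambda+\sum_{j\ge0}\alpha_j$ and $t_j=\alpha_j/u$ for $j\ge1$, and put $t_0=1-\lambda/u$. Then $\lambda I+K(\alpha)=uA(t)$. By the Schur complement formula, Eq. (3) becomes

$$F=\frac{1+\sum_j\eta^{2j}\Phi_j(t)}u+u-\lambda,\qquad\Phi_j=y_j^\top A_j^{-1}y_j=\frac{(1+e_j)^2}{D_j}+\frac1{1-\gamma_jt_j},$$

where $D_j=1+e_j+\gamma_jt_j-\nu^2Q_j(t)$.

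*Estimates.* On $[0,1]^{p+1}$, the eigenvalues of $A(t)$ lie in $[1/2,3/2]$. So $0<D_j\le3/2$, and $\Phi_j$ and its first partial derivatives are at most $8$ in absolute value. With $E_j=(1+e_j)(1-\gamma_jt_j)>0$, we have $D_j-E_j=\nu^2(t_j-Q_j)$. Therefore

$$\frac{\partial\Phi_j}{\partial t_j}=\chi_j\,(t_j-Q_j(t)),\qquad\chi_j=\frac{\gamma_j\nu^2(D_j+E_j)}{D_j^2(1-\gamma_jt_j)^2}\ge\frac{\nu^4}4.$$

Minimize $F$ over $u\in[1/2,2]$ and $t_1,\dots,t_p\in[0,1]$. Comparison with $u=1$ gives $(u-1)^2/u\le11\eta^2$. Thus $|u-1|$ and $|t_0-\bar t_0|$ are at most $5\eta$.

With the other coordinates fixed, $t_j$ minimizes $\Phi_j+\sum_{k>j}\eta^{2(k-j)}\Phi_k$. The derivative of the sum is at most $11\eta^2$ in absolute value. Put $\xi=\max\{5\eta,44\eta^2/\nu^4\}$. The optimality conditions on $[0,1]$ give

$$t_j>0\ \Rightarrow\ t_j\le Q_j(t)+\xi,\qquad\quad t_j<1\ \Rightarrow\ t_j\ge Q_j(t)-\xi.\tag{7}$$

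Hence $t_j$ is within $\xi$ of the projection of $Q_j(t)$ onto $[0,1]$. Let $\Gamma\ge1$ be a common Lipschitz constant of the $Q_j$ on the cube in the maximum norm. By induction, $\|t-\bar t\|_\infty\le(p+1)\Gamma^p\xi$.

An $\eta$ with polynomially many bits therefore makes $\xi$, and the errors in $t$, $Q_j(t)$ and $\alpha_j=ut_j$, smaller than $\min\{\Delta,1/p\}/10$. Then $u$ is interior, every $t_j<1$, and $\alpha_0=u(t_0-\sum_{j\ge1}t_j)>0$. Our point is thus a local minimizer of the convex function $F$ on $\alpha\ge0$, so it is a global one. The claims about $\|w_j^*\|=\alpha_j$ follow, the last one from Eq. (7).

*Uniqueness.* Every solution satisfies $uA(t)\theta=y$ with the same $\theta$. The first coordinate of this equation determines $u$, and the last coordinate of block $j$ then determines $t_j$. ■

**Proof of Theorem 1** We encode a search problem in a univariate polynomial of exponential degree, an idea due to Plaisted (1984). It suffices to work on $[1/4,1/2]$, since halving $X$ and $y$ and dividing $\lambda$ by four leaves the solution unchanged.

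Let $\beta=R^{-2}$ for an integer $R$, and let $\Delta=\beta/8$. Consider the chain

$$Q_1=\beta(16t_0-7),\qquad Q_j=10\beta-6t_{j-1}+(Rt_{j-1})^2.$$

The numbers $z_j=\bar t_j/\beta-3$ satisfy $z_1=6-16\lambda$ and $z_j=z_{j-1}^2-2$. As $\lambda$ ranges over $[1/4,1/2]$, $z_1$ ranges over $[-2,2]$. Writing $z_1=2\cos\vartheta$ gives $z_j=2\cos(2^{j-1}\vartheta)$. So $\bar t_j\in[\beta,5\beta]$, and every group of the chain stays active.

(a) Take $p=m-1$ and $R=\lceil\sqrt{20p}\rceil$. The value $\bar t_p$ crosses $[\beta,5\beta]$ a total of $2^{p-1}$ times. Hence $\|w_p^*\|$ has total variation at least $3\beta2^{p-1}=\Omega(2^m/m)$.

(b) We reduce from MAX-CUT. Take a graph with vertices $0,\dots,v-1$, a nonempty edge set $\mathcal E$, and a threshold $k\ge1$. Let $N=2^q$ be the least power of two with $N\ge32|\mathcal E|$. Use a chain of length $p-1=1+(v-1)q$, and put $x_a=z_{1+aq}=2\cos(N^a\vartheta)$. Add the final quadratic

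$$Q_p(t)=\sum_{ab\in\mathcal E}\Big(\frac R4(t_{1+aq}-t_{1+bq})\Big)^2-\beta\Big(k-\frac12\Big),\qquad\text{so that}\qquad\frac{Q_p(\bar t)}\beta=\sum_{ab\in\mathcal E}\frac{(x_a-x_b)^2}{16}-k+\frac12.$$

Lemma 10 applies when $R^2\ge20p+4|\mathcal E|$.

The last sum is convex in $x\in[-2,2]^v$, so it is at most the maximum cut. If every cut has fewer than $k$ edges, then $Q_p(\bar t)\le-\beta/2$ throughout. Group $p$ is never active, and the active set is constant.

Suppose instead that $\varsigma\in\{0,1\}^v$ cuts at least $k$ edges. Take $\vartheta=\pi\sum_a\varsigma_aN^{-a}$. Modulo $2\pi$, the angle $N^a\vartheta$ is within $\pi/(N-1)$ of $\pi\varsigma_a$. Each cut edge therefore contributes at least $1-2\pi/(N-1)$ to the sum. This gives $Q_p(\bar t)\ge\beta/4$, so group $p$ is active at the corresponding $\lambda$. It is inactive at $\lambda=1/4$, where all $x_a=2$. ■

## Appendix B. The Randomly Weighted Solution: Proofs

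**Proof of Proposition 3** For each set $\mathcal E$ of groups, Sard's theorem says that the critical values of $\theta\mapsto(\theta^\top K_i\theta)_{i\in\mathcal E}$ form a null set. Almost surely, then, at every $\theta$ the vectors $K_i\theta$ with $\theta^\top K_i\theta=\omega_i^2$ are linearly independent. So $s(\lambda)>0$, and the equation $\sum_i\alpha_iK_i\theta=y-\lambda\theta$ determines $\alpha$. Continuity follows because solutions are locally bounded by Eq. (4) and the conditions in Eq. (2) are closed.

Let a superscript $(i)$ refer to the problem with group $i$ deleted, and put $h_i(\lambda)=\|X_i^\top\theta^{(i)}(\lambda)\|$. This function is independent of $\omega_i$.

If $h_i\le\omega_i$, the reduced solution extended by $\alpha_i=0$ satisfies Eq. (2), so $g_i=h_i^2-\omega_i^2$. If $h_i>\omega_i$, then $g_i=\alpha_i>0$. In that case $\theta$ solves the reduced problem with target $y-\alpha_iK_i\theta$, and non-expansiveness gives $\|\theta-\theta^{(i)}\|\le\alpha_i/\lambda^2$. In both cases, on $\Lambda$,

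$$\operatorname{sign}g_i=\operatorname{sign}(h_i-\omega_i),\qquad|h_i-\omega_i|\le\kappa^2|g_i|.\tag{8}$$

By Eq. (4), $h_i$ has total variation at most $1/a-1/b$ on $[a,b]$. Banach's indicatrix formula states that the variation of a continuous function is the integral, over levels, of its number of preimages. So the equation $h_i=\omega_i$ has at most $\phi\kappa$ solutions in $\Lambda$ in expectation. Summing over $i$ completes the proof. ■

The same argument shows, for a fixed interval $[a,b]\subseteq\Lambda$ and $\tau\ge0$, that

$$\Pr\Big(\min_{[a,b]}|g_i|\le\tau\ \Big|\ \omega_j,\ j\ne i\Big)\le\phi\Big(\frac1a-\frac1b+2\kappa^2\tau\Big).\tag{9}$$

In particular, there is almost surely no transition at any fixed $\lambda$.

**Proof of Lemma 4** Fix $\lambda$ and put $c_i=\omega_i^2$, which has density at most $\phi/2$. For almost every $c$, the matrix $G$ has independent columns and no margin vanishes. The Hessian of $F$ in the active coordinates is then $H=2G^\top M^{-1}G\succ0$.

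Apply the implicit function theorem to $\nabla_{\mathcal A}F=0$. Near such a $c$, the minimizer is unique, smooth in $c$, and has the same active set $\mathcal A$. Moreover,

$$\frac{\partial\alpha_i}{\partial c_i}=-(H^{-1})_{ii}\quad(i\in\mathcal A),\qquad\frac{\partial\alpha_i}{\partial c_i}=0\quad(i\notin\mathcal A).$$

Suppose $\alpha$ and $\alpha'$ minimize $F$ for vectors $c$ and $c'$ that differ only in coordinate $i$. Adding the two optimality inequalities gives $(c_i'-c_i)(\alpha_i'-\alpha_i)\le0$. Thus $\alpha_i$ is non-increasing in $c_i$, and it lies in $[0,1/(4\lambda)]$ by Eq. (4).

It follows that $-\partial\alpha_i/\partial c_i$ has integral at most $1/(4\lambda)$ over $c_i\ge1$. By Fubini's theorem, $\mathbb E\operatorname{tr}H^{-1}\le m\phi/(8\lambda)$. The claim follows from $s^{-2}\le1+2\operatorname{tr}H^{-1}$. ■

By the definition of $\rho$ and the Cauchy–Schwarz inequality,

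$$\mathbb E[\rho(\lambda)^{-2}]\le512\,m^2\phi\,\lambda^{-6},\qquad\mathbb E[\rho(\lambda)^{-1}]\le23\,m\sqrt\phi\,\lambda^{-3}.\tag{10}$$

**Proof of Lemma 5** Evaluate $M$, $G$, $s$ and $\theta_0=\theta(\mu)$ at $\mu$. Write $z=\mu+\zeta$, $\theta=\theta_0+u$ and $\alpha=\alpha(\mu)+a$, with $a$ supported on $\mathcal A_\mu$. Eq. (5) becomes

$$Mu+Ga=-\zeta\theta_0-\zeta u-K(a)u,\qquad G^\top u=-\tfrac12(u^\top K_iu)_{i\in\mathcal A_\mu}.\tag{11}$$

For complex $x=(u,a)$, use the norm $|x|_*=\max\{\|M^{1/2}u\|,\|M^{-1/2}Ga\|\}$. Since $M\succeq\mu I$, we have $\|u\|\le|x|_*/\sqrt\mu$ and $\|a\|\le|x|_*/s$.

Consider the linear system $Mu+Ga=e$, $G^\top u=e'$. Let $\tilde G=M^{-1/2}G$, and let $P$ be the orthogonal projector onto its range. The unique solution satisfies

$$M^{1/2}u=(I-P)M^{-1/2}e+(\tilde G^\top)^+e',\qquad\tilde Ga=PM^{-1/2}e-(\tilde G^\top)^+e'.$$

Hence $|x|_*\le\|e\|/\sqrt\mu+\|e'\|/s$.

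We also have $\|K(a)\|\le\sqrt m\|a\|$ and $\|(u^\top K_iu')_i\|\le\sqrt m\|u\|\|u'\|$. Inverting the left side of Eq. (11) therefore gives an equation

$$x=\zeta b+\zeta Tx+B(x,x),\tag{12}$$

where $T$ is linear, $B$ is bilinear, and

$$|b|_*\le\mu^{-3/2},\qquad|Tx|_*\le\frac{|x|_*}\mu,\qquad|B(x,x')|_*\le\frac{3\sqrt m}{2s\mu}|x|_*|x'|_*.$$

Let $R=s\mu/(8\sqrt m)$ and $|\zeta|<\rho(\mu)$. On the ball $|x|_*\le R$, the right side of Eq. (12) has norm at most $R/2+R/16+3R/16<R$. Its Lipschitz constant there is at most $1/16+3/8<1$.

The iterates from $x=0$ are polynomials in $\zeta$ and converge uniformly. Their limit is a holomorphic solution that vanishes at $\zeta=0$. It satisfies $\|u\|\le R/\sqrt\mu\le1/8$ and $\|a\|\le R/s\le1/8$.

If the margins of the branch have no zero on $\mathcal I$, they keep the signs they have at $\mu$. The branch then satisfies Eq. (2) on $\mathcal I$, so it equals the path. Otherwise, take a zero in $\mathcal I$ nearest to $\mu$. The branch equals the path from $\mu$ up to and including this point, so a margin of the path also vanishes there. ■

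**Proof of Lemma 6** *Variation.* Away from the finitely many transitions, Lemma 5 and Cauchy's estimate give $\|\alpha'(\lambda)\|\le1/\rho(\lambda)$. By Eq. (10) and Markov's inequality, the event

$$\mathcal V=\Big\{\int_\Lambda\|\alpha'\|^2\,d\lambda\le\ell^{-1/2}\Big\}$$

fails with probability $\lesssim\ell^{1/2}$. On $\mathcal V$, the Cauchy–Schwarz inequality shows that $\alpha$ varies by at most $\ell^{1/4}$ on each cell. By Eq. (4), $w^*$ and all margins then vary by $\lesssim\ell^{1/4}$.

*Two different groups.* Suppose $\mathcal V$ holds and a cell $\mathcal C$ contains transitions $(\lambda_1,i)$ and $(\lambda_2,j)$ with $i\ne j$. At $\lambda_1$, the solution equals that of the problem without group $i$. Hence

$$\min_{\mathcal C}|g_j^{(i)}|\le|g_j(\lambda_1)|\lesssim\ell^{1/4}.$$

The event $\min_{\mathcal C}|g_j^{(i)}|\lesssim\ell^{1/4}$ does not involve $\omega_i$. It has probability $\lesssim\ell^{1/4}$, by Eq. (9) for the reduced problem. Given the other weights, group $i$ has a transition in $\mathcal C$ with probability $\lesssim\ell$. The joint probability is thus $\lesssim\ell^{5/4}$.

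*One group.* Fix $i$ and a cell $\mathcal C$ with midpoint $\mu$. Call $\mathcal C$ *regular* if the problem without group $i$ has no transition in $\mathcal C$ and $\rho^{(i)}(\mu)\ge\ell^{1/4}$. Here we keep the same $m$ in the definition of $\rho$, since the preceding proofs use it only as an upper bound on the number of groups.

Regularity does not involve $\omega_i$, and it fails with probability $\lesssim\ell^{1/2}$ by Eqs. (9) and (10). So the probability that $\mathcal C$ is irregular and contains a transition of $i$ is $\lesssim\ell^{3/2}$.

If $\mathcal C$ is regular, Lemma 5 extends $\psi=h_i^2$ from $\mathcal C$ to a holomorphic function on $|z-\mu|<\ell^{1/4}$, bounded by $(\kappa+1)^2$. Thus $|\psi''|\lesssim\ell^{-1/2}$ on $\mathcal C$. There are two cases.

- If $\psi'$ has no zero in $\mathcal C$, then by Eq. (8) group $i$ has at most one transition there, and its margin changes sign.
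- If $\psi'$ has a zero in $\mathcal C$, then $\psi(\mathcal C)$ has length $\lesssim\ell^{3/2}$. It contains $\omega_i^2$ with conditional probability $\lesssim\ell^{3/2}$.

Summing over groups, pairs of groups and the at most $1/\ell$ cells proves the lemma. ■

### B.1. Computing the Solution Path: Proofs

**Proof of Theorem 7** Take $J=\lceil CL\rceil$ for a large absolute constant $C$. Then $\ell\le\epsilon/2$, and Lemma 6 holds with failure probability at most $\delta/2$ and variation at most $\epsilon/2$. The algorithm may cap the weights at $2\kappa$, because a group with such a weight is inactive on $\Lambda$ and has margin below $-1$.

*Precision.* Let $\mathcal G$ be the event that $s\ge\tau$ and all $|g_i|\ge\tau$ at each of the $2^{J+1}+1$ possible midpoints and endpoints. By Lemma 4 and Eq. (9), some $\tau=2^{-O(J)}$ gives $\Pr(\mathcal G^c)\le\delta2^{-J}$. We show that on $\mathcal G$ every step can be carried out with polynomially many bits.

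The ellipsoid method (Grötschel et al., 1988) finds $w$ with $f_\mu(w)\le\min f_\mu+\eta$ in time $\mathrm{poly}(n,d,\log\kappa,\log(1/\eta))$. The first-order conditions imply

$$f_\mu(w)-\min f_\mu\ge\tfrac12\|X(w-w^*)\|^2,\tag{13}$$

so $w$ determines $\theta(\mu)$ to within $\kappa\sqrt{2\eta}$. Active groups have zero slack in Eq. (2) and the others have slack at least $\tau$, which identifies $\mathcal A_\mu$. Next, $\alpha_{\mathcal A_\mu}=G^+(y-\mu\theta)$ and $\sigma_{\min}(G)\ge\tau/\sqrt\kappa$. We can therefore compute $\theta$, $\alpha$, $w^*$ and $\rho$ to any polynomial number of bits.

The linear system on the left of Eq. (11) has an inverse of norm $\mathrm{poly}(\kappa/\tau)$, so the same is true of $b$, $T$ and $B$. By Eq. (12), the Taylor coefficients of the branch satisfy

$$x_1=b,\qquad x_k=Tx_{k-1}+\sum_{j=1}^{k-1}B(x_j,x_{k-j}).$$

Each entry of $x_k$ is a polynomial of degree $O(k)$ in the entries of $b,T,B$, with absolute coefficient sum $(n+m)^{O(k)}$. Input errors are thus amplified by at most $(2nm\kappa/\tau)^{O(k)}$.

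The model and the margins of the branch are holomorphic and $O(\kappa^2)$ on the disc of Lemma 5. Step 2 uses them only within half its radius. Cauchy's estimate shows that degree $O(\log(\kappa/\ell))=O(L)$ gives truncation error at most $\ell/2$, and polynomial precision gives rounding error at most $\ell/2$. The test $|\hat g_i|>\ell$ is done exactly with Sturm sequences.

Outside $\mathcal G$, we use the same precision and the same time limit per interval. There are fewer than $2^{J+1}$ intervals in all, so this case adds $O(1)$ to the expected count.

*Correctness.* Assume $\mathcal G$ and the conclusion of Lemma 6, which together have probability at least $1-\delta$. On an accepted interval, the margins of the branch have no zero. By Lemma 5, the branch is the path, the active set is constant, and the error is at most $\ell$.

Every other output interval is a cell of length $\ell$, on which the constant piece has error at most $\epsilon$. By Lemma 6, the cell contains exactly one breakpoint if its endpoint active sets differ, and none otherwise. This proves (a) and (b).

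*Cost.* Suppose $\mathcal G$ holds and $\mathcal I$ is rejected. Then either $\rho(\mu)<2|\mathcal I|$, or some margin of the path satisfies $\min_{\mathcal I}|g_i|\le2\ell$. Indeed, if neither held, the radius test would pass and the branch would equal the path on $\mathcal I$, so the margin test would pass too.

Apply Markov's inequality and Eqs. (9) and (10). The expected number of rejected intervals $\mathcal I=[a,b]$ at one depth is at most

$$\sum_{\mathcal I}\Big[46\,m\sqrt\phi\,|\mathcal I|\,\mu^{-3}+m\phi\Big(\frac1a-\frac1b+4\kappa^2\ell\Big)\Big]\le23m\sqrt\phi\,\kappa^2+m\phi\kappa+4m\phi\kappa^2.$$

Here the midpoint sum of the convex function $\lambda^{-3}$ is bounded by its integral, and there are at most $1/\ell$ terms. Each rejection creates at most two new intervals. Summing over the $J+1$ depths gives $O(m\phi\kappa^2L)$. ■

**Proof of Corollary 8** Write $X_i=R_iU_i$ with $\|U_i\|_F=1$, and let $S=\lceil1+\sqrt{nd}+\sqrt{2\log(1/\delta)}\rceil$. By Gaussian concentration, all $R_i\le S$ with probability at least $1-\delta$. Condition on this product event and on the $U_i$. In the variables $R_iw_i$, the problem is Eq. (1) with blocks $U_i$, parameter $\lambda/S$, and independent weights $\omega_i=S/R_i\ge1$.

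If block $i$ has $d_i$ columns, the density of $\omega_i$ on $[1,\infty)$ is proportional to

$$\omega^{-nd_i-1}\exp\Big(-\frac{(S/\omega-\langle\bar X_i,U_i\rangle)^2}{2\sigma^2}\Big).$$

Its logarithmic derivative is at most $\phi=nd+1+S(S+1)/\sigma^2$ in absolute value. Any such density $\pi$ satisfies $1\ge\pi(\omega)\int_0^\infty e^{-\phi t}dt$, so $\pi\le\phi$.

Looking at a single entry of each block shows that all $R_i\ge\sigma\delta/m$ with unconditional probability at least $1-\delta$. Apply Theorem 7 with range $S\kappa$ and accuracy $\epsilon\sigma\delta/(mS)$, and bound the running time by Markov's inequality. The total failure probability is at most $4\delta$, and rescaling $\delta$ finishes the proof. ■

### B.2. The Solution Path of ReLU Networks: Proofs

**Proof of Theorem 9** *Convex reformulation.* We adapt the argument of Pilanci and Ergen (2020). For type $i$, let $X_i=\pm D_iZP_i$. The sign is the output sign, the diagonal matrix $D_i$ selects the positive entries of the pattern, and $P_i$ projects onto $\operatorname{span}\mathcal K_i$. Then $\|X_i\|\le1$, and $X_iu=\pm(Zu)_+$ for $u\in\mathcal K_i$.

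Consider Eq. (1) with the constraints $w_i\in\mathcal K_i$. The merged weights of a network are feasible and have the same fit. They satisfy

$$\|w_i\|\le\sum_{j:\,\mathrm{type}(j)=i}\tfrac12(\|u_j\|^2+a_j^2),$$

with equality only if these $u_j$ are positively collinear and $|a_j|=\|u_j\|$.

Conversely, each nonzero feasible $w_i$ gives a neuron $(w_i/\sqrt{\|w_i\|},\pm\sqrt{\|w_i\|})$. Its weight is at most $\omega_i$, because nonzero boundary points of $\mathcal K_i$ belong to types of smaller dimension. The two problems thus have the same value. Uniqueness for the convex problem gives uniqueness of the network up to permutation and splitting.

Let $v_i(\theta)$ be the projection of $X_i^\top\theta$ onto $\mathcal K_i$. At any solution, the first-order conditions give $w_i=\alpha_iv_i(\theta)$ with $\alpha_i\ge0$. The slack $\Delta_i=\omega_i-\|v_i(\theta)\|$ is nonnegative and vanishes when $\alpha_i>0$. Moreover, $\theta=(y-Xw)/\lambda$ is the projection of $y/\lambda$ onto the convex set

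$$\mathcal C(\omega)=\{\theta:\|v_i(\theta)\|\le\omega_i\text{ for all }i\}.$$

*Nearly tight groups are unconstrained.* We claim that

$$\Delta_i<\gamma\quad\Longrightarrow\quad v_i(\theta)=X_i^\top\theta.\tag{14}$$

Suppose not. The vector $v=v_i(\theta)$ is nonzero because $\gamma<1$. It lies on the relative boundary of $\mathcal K_i$, since $X_i^\top\theta$ is in the span of $\mathcal K_i$ but not in $\mathcal K_i$. So $v\in\mathcal K_j$ for a type $j$ with the same output sign and $k_j<k_i$. By construction, $\omega_j\le\omega_i-\gamma$. Then

$$\|v\|^2=\theta^\top X_iv=\theta^\top X_jv\le\|v_j(\theta)\|\,\|v\|\le(\omega_i-\gamma)\|v\|,$$

which contradicts $\Delta_i<\gamma$.

*Stability of the slacks.* Suppose $\|\omega-\omega'\|_\infty\le\tau$. Let $\theta$ and $\theta'$ be the projections of $x=y/\lambda$ onto $\mathcal C(\omega)$ and $\mathcal C(\omega')$, for some $\lambda\in\Lambda$. Since $\theta'/(1+\tau)\in\mathcal C(\omega)$, the projection inequality gives $\langle x-\theta,\theta'-\theta\rangle\le\tau\kappa^2$. Adding the symmetric inequality gives $\|\theta-\theta'\|\le\kappa\sqrt{2\tau}$.

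If $\lambda$ also moves by at most $\tau$, each slack changes by at most $\tau+\kappa\sqrt{2\tau}+\kappa^2\tau$. Take $\tau=\gamma/\lceil400\kappa^2/\gamma\rceil$, which makes this at most $\gamma/8$.

*Reduction to Theorem 7.* Divide the range of each weight into intervals of length $\tau$, and condition on the resulting box that contains $\omega$. The weights remain independent and uniform, with density $\phi=1/\tau$. Divide $\Lambda$ into dyadic intervals $\mathcal I$ of length in $(\tau/2,\tau]$.

For each $\mathcal I$, solve the constrained problem at a corner of the box and the midpoint of $\mathcal I$. By Eq. (13), which also holds for feasible points of this problem, we can estimate all slacks to within $\gamma/8$. Let $\mathcal S$ be the set of types whose estimate is at most $\gamma/2$. This set depends only on the box and on $\mathcal I$.

For every $\omega$ in the box and every $\lambda\in\mathcal I$, we have $\Delta_i\le3\gamma/4$ on $\mathcal S$ and $\Delta_i\ge\gamma/4$ off $\mathcal S$. Every constrained solution therefore vanishes off $\mathcal S$. By Eq. (14), it satisfies Eq. (2) for the unconstrained group lasso with blocks $(X_i)_{i\in\mathcal S}$.

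That problem satisfies Assumption 2. Proposition 3 and Lemma 5 give uniqueness, continuity and piecewise analyticity on each closed interval $\mathcal I$. Since $\kappa$ is arbitrary and the solution is zero for $\lambda\ge1$, these properties hold for all $\lambda>0$.

To compute the path, run the algorithm of Theorem 7 on each of the at most $2/\tau$ reduced problems, starting the recursion at $\mathcal I$ and allowing failure probability $\delta\tau/2$. For fixed $r$, there are $O(n^{r-1})$ types, and they can be enumerated in polynomial time. Since $1/\tau=O(r^2\kappa^2/\sigma^2)$, the total expected time is polynomial as claimed. ■
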